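\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Cluster expansions beyond the percolation threshold:\\
the entropy of random K-satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cluster expansion gives the entropy of random K-sat as a series in the
clause density $\alpha$, by an argument that holds only below the percolation
threshold $\alpha_p=1/(K(K-1))$. We show that the series still determines the
entropy above it. For $\alpha<2^{K-1}\alpha_p$ when $K\ge2$, and for
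$\alpha<2^K$ when $K\ge30$, we prove that the replica symmetric ({\sc rs})
entropy is real analytic on each side of $\alpha_p$ and lies in Denjoy's
quasi-analytic class across it. As a consequence one linear summation method,
the same for all $K$, sums the cluster series to the {\sc rs} entropy on this
range. Together with known results on the validity of the {\sc rs} formula,
this gives the true entropy in the whole satisfiable phase of 2-sat, beyond
$2\alpha_p$ for every $K\ge3$, and up to the condensation threshold for large
$K$. Analyticity at the single point $\alpha_p$ remains open.
\end{abstract}

\section{Introduction}

The entropy of random K-satisfiability (K-sat) has been approached in several
ways. Monasson and Zecchina~\cite{MZ} computed it with a replica symmetric
({\sc rs}) {\it Ansatz} and expanded the answer in powers of the clause density
$\alpha$. Semerjian and Cugliandolo~\cite{SC} recovered the first terms of this
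series by summing over the finite clusters of the formula. Their sum is exact
below the percolation threshold $\alpha_p$ and fails above it. They asked
whether the series, once reordered in powers of $\alpha$, gives the entropy
beyond $\alpha_p$. They expected that the loops of the giant cluster would
prevent this, and proposed to look for a singularity at $\alpha_p$.

Much has since been proved about the {\sc rs} formula. At positive temperature
it holds in a region of low density or high temperature~\cite{Tal,MS}, and the
free energy is in general given by the M\'ezard--Parisi formula~\cite{Pan}. For
the number of solutions the {\sc rs} formula is correct in the satisfiable phase
of 2-sat~\cite{2sat}, below the Gibbs uniqueness threshold for
$K\ge3$~\cite{uniq}, and below the condensation threshold for large
$K$~\cite{HLY}. These theorems express the entropy through the solution of an
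equation for a probability law. They do not say whether it is singular at
$\alpha_p$, or whether the series contains any information about
$\alpha>\alpha_p$. The law itself does change there: for $K=2$ it is purely
atomic up to $\alpha_p$ and has a continuous part above~\cite{MNZ}. Smooth or
analytic dependence on the mean degree of a Poisson tree is known for
first-order and rapidly determined events~\cite{PS}, but the entropy involves a
real variable that depends on the whole infinite tree.

In this article we prove that the {\sc rs} entropy is analytic on each side of
$\alpha_p$ and quasi-analytic across it, for $\alpha<2^{K-1}\alpha_p$, and for
$\alpha<2^K$ if $K\ge30$. On this range it is therefore determined by the cluster
series, and we recover it from the series by a linear summation. For 2-sat the
range is the entire satisfiable phase. To our knowledge, none of these
statements was known beyond $\alpha_p$ for any $K$. We do not claim that the
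series converges in the ordinary sense there.

The plan is the following. Section~\ref{ksat} recalls the model, the cluster
series and the {\sc rs} formula, and states the theorem. Section~\ref{method}
sets up the {\sc rs} equation for complex densities and isolates the linear
estimate on which the proof rests. Section~\ref{giant} derives this estimate
from a study of the percolating cluster. In Section~\ref{cont} we continue the
entropy through the threshold. Sections~\ref{disc} and~\ref{concl} give
consequences and open questions, and the Appendix constructs the summation
method.

\section{K-satisfiability}
\label{ksat}

Fix $K\ge2$. A random formula on $N$ Boolean variables consists of
$\lfloor\alpha N\rfloor$ independent clauses. Each clause is the OR of $K$
distinct variables, chosen uniformly and negated independently with probability
$1/2$. Let $Z$ be the number of solutions, and $S_{\rm gs}$ the logarithm of the
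number of assignments that violate the fewest clauses. We use the notation
\[
m=K-1,\qquad \alpha_p=\frac1{K(K-1)},\qquad
\lambda=\frac{\alpha}{\alpha_p},\qquad d=K\alpha=\frac\lambda m ,
\]
so that percolation occurs at $\lambda=1$.

For $\alpha<\alpha_p$ the cluster expansion of Ref.~\cite{SC} reads
\begin{equation}
\lim_{N\to\infty}\frac{\E S_{\rm gs}}N=\sum_t\frac{P_t}{L_t}\langle S_t\rangle,
\qquad P_t=K_t\,(\alpha K!)^{p_t}e^{-\alpha KL_t}.
\label{cluster}
\end{equation}
Here $t$ runs over the tree-like cluster shapes, with $p_t$ clauses,
$L_t=mp_t+1$ variables and symmetry factor $K_t$. The number $P_t$ is the
probability that a variable lies in a cluster of shape $t$, and
$\langle S_t\rangle\le L_t\ln2$ is the entropy of that shape averaged over the
signs. For small complex $\alpha$, $|P_t(\alpha)|$ is at most a constant times
$P_t(\alpha_p/2)$. Hence (\ref{cluster}) is holomorphic near $0$ and can be
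reordered as $\sum_ns_n\alpha^n$. We call this the {\it cluster series}. Each
$s_n$ is a finite sum over trees with at most $n$ clauses. For $K=2$ the series
begins $\ln2+\alpha\ln(3/4)+\alpha^2\ln(80/81)$.

To write the {\sc rs} formula, put
\[
\sigma(x)=\frac{e^x}{1+e^x},\qquad
\psi(x_1,\dots,x_j)=-\ln\bigl(1-\sigma(x_1)\cdots\sigma(x_j)\bigr).
\]
A clause whose other variables have fields $x_1,\dots,x_m$ sends the message
\[
u=J\,\psi(Jx_1,\dots,Jx_m),
\]
where $J=\pm1$ is a fair sign. Let $\Psi(\mu_1,\dots,\mu_m)$ be the image of
$\mu_1\otimes\dots\otimes\mu_m$ under $u$, averaged over $J$. It is symmetric and
multilinear. We write $\Psi(\mu)=\Psi(\mu,\dots,\mu)$ and
$\Psi(y;\mu)=\Psi(y,\mu,\dots,\mu)$. The field of a variable is the sum of a
Poisson number of messages, so we define
\begin{equation}
\cT_\lambda\mu=e^{-d}\sum_{n\ge0}\frac{d^n}{n!}\Psi(\mu)^{*n},\qquad
\rho_\lambda=\lim_{n\to\infty}\cT_\lambda^n\delta_0 .
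\label{RDE}
\end{equation}
All these iterates are even, and on even laws $\cT_\lambda$ is the usual belief
propagation recursion for log-odds. The {\sc rs} entropy is
$s(\alpha)=\cB(\lambda,\rho_\lambda)$, where
\begin{equation}
\cB(\lambda,\mu)=I_1(\mu)-\frac{\lambda}{2m}I_m(\mu)+\frac\lambda K I_K(\mu),
\qquad I_j(\mu)=\int\psi\,d\mu^{\otimes j}.
\label{bethe}
\end{equation}
The first two terms are the usual site term
$\E\ln(e^{-\Sigma_+}+e^{-\Sigma_-})
=\E\ln(1+e^{\Sigma_+-\Sigma_-})-\E\Sigma_+$, in which $\Sigma_\pm$ is the sum of
$|u|$ over the clauses with $J=\pm1$.

It is known that $N^{-1}\ln Z\to s(\alpha)$ in probability in the following
cases.
\begin{itemize}
\item[(R1)] $K=2$ and $\alpha<1$, the satisfiability threshold~\cite{2sat}.
\item[(R2)] $K\ge3$ and $\alpha<\alpha_u(K)$, the Gibbs uniqueness threshold,
which exceeds $2\alpha_p$~\cite[Theorems 1.1 and 1.2]{uniq}.
\item[(R3)] $K$ is sufficiently large and
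$\alpha<\alpha_{\rm cond}(K)=2^K\ln2-\frac32\ln2+o_K(1)$
\cite[Theorems 1.1 and 1.3]{HLY}.
\end{itemize}
Statements for a Poisson number of clauses transfer to our model because $Z$ is
monotone in the clauses and $s$ is continuous. Since $0\le S_{\rm gs}\le N\ln2$,
we also have $\E S_{\rm gs}/N\to s(\alpha)$ in these cases. In particular
$s_n=s^{(n)}(0)/n!$.

Our result holds below the density
\[
\alpha_*=2^{K-1}\alpha_p\quad(2\le K<30),\qquad \alpha_*=2^K\quad(K\ge30).
\]

\begin{theorem}
\label{main}
For every $K\ge2$ the {\sc rs} entropy $s$ is well defined on $[0,\alpha_*)$ and
has the following properties.
\begin{itemize}
\item[(a)] It is real analytic on $[0,\alpha_p)$ and on $(\alpha_p,\alpha_*)$.
\item[(b)] It is infinitely differentiable on $[0,\alpha_*)$, including at
$\alpha_p$. For each $\bar\alpha<\alpha_*$ there is $C$ such that
\begin{equation}
|s^{(n)}(\alpha)|\le C^{n+1}\,n!\,\bigl(\ln(n+2)\bigr)^n
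\qquad(n\ge0,\ 0\le\alpha\le\bar\alpha).
\label{denjoy}
\end{equation}
\item[(c)] There are real weights $\Omega_{j,n}$, $0\le n\le j$, independent of
$K$ and $\alpha$, such that
\begin{equation}
s(\alpha)=\lim_{j\to\infty}\sum_{n=0}^j\Omega_{j,n}\,s_n\alpha^n
\label{summation}
\end{equation}
locally uniformly on $[0,\alpha_*)$.
\end{itemize}
\end{theorem}

Combining the theorem with (R1)--(R3) gives the following.

\begin{corollary}
\label{cor}
The true entropy $\lim_N\E S_{\rm gs}/N$ is analytic away from $\alpha_p$,
satisfies (\ref{denjoy}) on compact subintervals, and equals the sum
(\ref{summation}) of the cluster series, on $[0,1)$ for $K=2$, on
$[0,\min(\alpha_u,\alpha_*))$ for $K\ge3$, and on $[0,\alpha_{\rm cond})$ for
sufficiently large $K$.
\end{corollary}

\section{The method}
\label{method}

We shall solve the {\sc rs} equation for complex $\lambda$, and so with complex
measures. Write $\mu(f)=\int f\,d\mu$, and call $\mu(1)$ the mass. Let $\cM$ be
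the convolution Banach algebra of complex measures on $\R$ with finite norm
\[
\|\mu\|=\int(1+|x|)\,d|\mu| ,
\]
and let $\cM_0$ be its subspace of zero mass. We denote the total variation norm
by $\|\mu\|_0$. For $y\in\cM_0$ we let $\|y\|_1$ be the supremum of $|y(f)|$ over
1-Lipschitz $f$. Both are at most $\|\cdot\|$.

As a function of its first argument, $\psi$ equals $\psi_a$ with
$a=\sigma(x_2)\cdots\sigma(x_j)\in(0,1]$, where
\begin{equation}
\psi_a(x)=\ln\frac{1+e^x}{1+(1-a)e^x},\qquad
\psi_a'(x)=\frac{a\,\sigma(x)}{1+(1-a)e^x}\le a\,\sigma(x).
\label{psia}
\end{equation}
We also have
\begin{equation}
0\le\psi(x_1,\dots,x_j)\le\ln2+x_1\,{\bf 1}\{x_1,\dots,x_j>0\}.
\label{growth}
\end{equation}
Thus $\Psi$ is bounded on $\cM$. The maps $\cT_\lambda\mu$ and
$\cB(\lambda,\mu)$ are entire in $(\lambda,\mu)$, and they and their derivatives
are bounded on bounded sets. The map $\cT_\lambda$ preserves mass one, and
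\begin{equation}
\cT_\lambda\mu_1-\cT_\lambda\mu_0
=\lambda\int_0^1\cT_\lambda\mu_t*\Psi(\mu_1-\mu_0;\mu_t)\,dt,
\qquad \mu_t=(1-t)\mu_0+t\mu_1 .
\label{diff}
\end{equation}

Until Section~\ref{largeK} we fix $\bar\lambda\in(1,2^m)$ and consider
$0\le\lambda\le\bar\lambda$. Positive constants $c,C$ may change from line to
line. They may depend on $K$, on $\bar\lambda$ and on small auxiliary parameters,
but not on $\lambda$. This uniformity as $\lambda\to1$ is essential.

Let $\mu\in\cM$ be an even probability measure. Then $\mu(\sigma)=1/2$. Using
(\ref{psia}) and $\sigma(x)+\sigma(-x)=1$ to average over $J$, we get
\begin{equation}
\|\Psi(y;\mu)\|_1\le2^{-m}\|y\|_1\qquad(y\in\cM_0).
\label{contr}
\end{equation}
For $K=2$ this is the sign-averaging argument of Refs.~\cite{2sat,MNZ}. Now let
$U$ be an even probability measure on $[-1,1]$, which we think of as an added
noise. By (\ref{diff}) and (\ref{contr}), $\mu\mapsto U*\cT_\lambda\mu$ contracts
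the Wasserstein distance between even probability measures by the factor
$\bar\lambda2^{-m}<1$. It has a unique fixed point $\rho$ among these measures in
$\cM$, and $\|\rho\|\le C$. For $U=\delta_0$ this is $\rho_\lambda$, and
\begin{equation}
\rho_\lambda(e^{c|x|})\le C .
\label{expmom}
\end{equation}
Indeed, if $\mu(e^{c|x|})\le M$, then (\ref{growth}) bounds the same moment of
$\cT_\lambda\mu$ by
\[
\exp\bigl(d\,[\,2^c(1+2^{-m}(M-1))-1\,]\bigr).
\]
As $d2^{-m}\le\bar\lambda2^{-m}<1$, this is at most $M$ if we take $M>1$ close to
$1$ and then $c$ small.

The derivative of $U*\cT_\lambda$ at $\rho$ is $\lambda P$, where $P$ is the
Markov operator
\[
Py=\rho*\Psi(y;\rho).
\]
By (\ref{contr}) and (\ref{growth}),
\begin{equation}
\|Py\|_1\le2^{-m}\|y\|_1\quad(y\in\cM_0),\qquad
\|Py\|\le2^{-m}\|y\|+C\|y\|_0\quad(y\in\cM).
\label{Pbounds}
\end{equation}
The contraction in $\|\cdot\|_1$ does not give analyticity, since the convolution
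exponential is not controlled by that norm. We need to invert $1-\lambda P$ in
$\cM_0$, where the obvious bound $\|\lambda Py\|_0\le\lambda\|y\|_0$ stops being
useful exactly at percolation. For $T\ge3$ let $U_T$ be the uniform law on
$[-T^{-3},T^{-3}]$.

\begin{proposition}
\label{resolvent}
The operator $1-\lambda P$ is invertible on $\cM_0$, and its inverse has norm at
most $A\ge1$, in the following two cases:
\begin{itemize}
\item[(i)] $U=\delta_0$, $\lambda\in[0,\bar\lambda]\setminus\{1\}$, and
$A=C/|\lambda-1|$;
\item[(ii)] $U=U_T$, $\lambda=1$, and $A=C\ln T$.
\end{itemize}
\end{proposition}

Summing the second bound in (\ref{Pbounds}) along the iterates of $y$ gives
\[
\sum_{n\ge0}\lambda^n\|P^ny\|\le C\|y\|+C\sum_{n\ge0}\lambda^n\|P^ny\|_0 .
\]
It is therefore enough to show that
\begin{equation}
\sum_{n\ge0}\lambda^n\|P^ny\|_0\le A\|y\|\qquad(y\in\cM_0).
\label{goal}
\end{equation}
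For $\lambda<1$ this is immediate. In case (ii), $\rho$ has $U_T$ as a convolution
factor, so $\|Py\|_0\le T^3\|y\|_1$. Hence
$\|P^ny\|_0\le\min(1,T^32^{1-n})\|y\|$, which gives (\ref{goal}). The remaining
case, $\lambda>1$, is the subject of the next Section.

\section{The percolating cluster}
\label{giant}

Put $\eps=\lambda-1>0$ and $\rho=\rho_\lambda$. We shall show that the infinite
branches of the tree act as a noise of width $e^{-C/\eps}$, which replaces $U_T$.
Sections~\ref{split} and~\ref{smooth} use only that $\lambda>1$ is bounded and
that $\rho$ is a probability measure fixed by $\cT_\lambda$ and satisfying
(\ref{expmom}). They do not use $\bar\lambda<2^m$.

\subsection{Finite and infinite branches}
\label{split}

The positive measures $\cT_\lambda^n0$ increase to a fixed point
$\rho^f\le\rho$, the contribution of the finite clusters. If $q$ is its mass,
$q^m$ is the smallest root of $z=e^{-\lambda(1-z)}$. This root satisfies
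$\lambda q^m<1$ and $q^m=1-2\eps+O(\eps^2)$. With $\beta=d(1-q^m)$, each of
\begin{equation}
1-q,\qquad \beta,\qquad 1-\lambda q^m
\label{ordereps}
\end{equation}
therefore lies between $c\eps$ and $C\eps$.

Define the law $\nu$ of the message sent by an infinite branch by
\[
(1-q^m)\,\nu=\Psi(\rho)-\Psi(\rho^f).
\]
From (\ref{RDE}) we have $\rho=\rho^f*\sum_{n\ge0}\beta^n\nu^{*n}/n!$, that is,
\begin{equation}
\rho=\rho^f+\omega*\nu,\qquad
\omega=\rho^f*\sum_{n\ge1}\frac{\beta^n}{n!}\nu^{*(n-1)}\le\beta\rho,\qquad
\omega(1)=1-q .
\label{omega}
\end{equation}
Expanding $\Psi(\rho)-\Psi(\rho^f)$ one argument at a time shows that $\nu$ is
stationary for the random map
\[
g(x)=J\,\psi\bigl(J(x+Y),Jx_2,\dots,Jx_m\bigr),
\]
where $(Y,x_2,\dots,x_m)$ is independent of $J$ and has the law
\[
Q=\frac1{1-q^m}\sum_{j=0}^{m-1}
\omega\otimes\rho^{\otimes j}\otimes(\rho^f)^{\otimes(m-1-j)} .
\]
By (\ref{omega}),
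\begin{equation}
\frac{\lambda\beta}2\,(\rho^f*\nu)\otimes(\rho^f)^{\otimes(m-1)}
\le Q\le\lambda\,\rho^{\otimes m}.
\label{Qbounds}
\end{equation}

Call a map {\it admissible} if it has the form
\[
G(x)=\ln\frac{a_1e^x+a_2}{a_3e^x+a_4},\qquad a_i\ge0,\quad a_1a_4>a_2a_3 .
\]
This class contains the translations, $\psi_a$ and $g$, and is closed under
composition. With $r_1=a_1e^x/(a_1e^x+a_2)$ and $r_2=a_3e^x/(a_3e^x+a_4)$ one has
$r_i'=r_i(1-r_i)$, $G'=r_1-r_2$ and $G''=(1-r_1-r_2)G'$. Consequently
\begin{equation}
0<G'\le1,\qquad |G''|\le G',\qquad |G^{(j)}|\le C_jG',\qquad
e^{-|x|}\le\frac{G'(x)}{G'(0)}\le e^{|x|}.
\label{adm}
\end{equation}

Let $g_1,g_2,\dots$ be independent copies of $g$, put
$G_n=g_1\circ\dots\circ g_n$, and let $X\sim\nu$ be independent of them. For
bounded $f$ the sequence $\nu(f\circ G_n)$ is a bounded martingale. Thus
$G_\tau(X)\sim\nu$ for every finite stopping time $\tau$. Averaging over $J$ gives
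$\E g'(x)\le1/2$ for every $x$. With $\ell_i=|g_i(0)|-\ln g_i'(0)$ we obtain
\begin{equation}
\E G_n'(x)\le2^{-n},\qquad G_n'(0)\ge e^{-\ell_n}G_{n-1}'(0),\qquad
\E e^{c\ell_i}\le C .
\label{steps}
\end{equation}
The second bound follows from (\ref{adm}). The third follows from
$\ell_i\le C(1+|Y|+\sum_{j\ge2}|x_j|)$, (\ref{Qbounds}) and (\ref{expmom}).

The law $\nu$ also has a uniform exponential moment. Indeed
$|g(x)|\le\ln2+\max(J(x+Y),0)$, so the numbers $M_n=\E e^{c|G_n(0)|}$ satisfy
$M_{n+1}\le2^{c-1}(1+M_n\E e^{c|Y|})$. For small $c$ they stay bounded. Since
$G_n(0)$ converges in law to $\nu$ by (\ref{steps}), we get
$\nu(e^{c|x|})\le C$.

\begin{lemma}
\label{pieces}
There is $\kappa\in(0,1]$, independent of $\lambda$, with the following property.
Let $0<\theta<1$ and $0<r<r_0(\theta)$. Then $\nu$ is the sum of a positive
measure of mass at most $Cr^c$ and of a mixture of probability measures $\mu$,
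each carried by an interval of length $r$, such that
\[
\mu(I)\le Cr^{-3\theta}\bigl(|I|/r\bigr)^\kappa
\quad\text{for every interval } I .
\]
\end{lemma}

\begin{proof}
The image of $g$ lies in the positive or the negative half-line according to $J$.
Hence, given all the data of $g_1,\dots,g_n$ except their signs, the $2^n$
possible intervals $G_n(\R)$ are disjoint and equally likely. By (\ref{adm}) and
(\ref{steps}), $|G_n(\R)|\ge2\exp(-\sum_{i\le n}\ell_i)$. For a large constant
$C_1$ this exceeds $e^{-C_1n}$ except with probability $2^{-n}$. An interval $I$
with $|I|\le e^{-C_1n}$ meets at most two disjoint intervals longer than itself,
so $\nu(I)\le3\cdot2^{-n}$. This proves that $\nu(I)\le C|I|^\kappa$ for all $I$
and some $\kappa\in(0,1]$.

Let $\tau$ be the first $n$ with $G_n'(0)\le r^{1+\theta}/2$, and put
$R=\theta\ln(1/r)$ and $n_1=\lceil3\log_2(1/r)\rceil$. By (\ref{steps}), outside
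an event of probability $Cr^c$ we have $\tau\le n_1$ and
$\max_{i\le n_1}\ell_i\le R$, and hence $G_\tau'(0)\ge r^{1+2\theta}/2$. Also
$\Prob(|X|>R)\le Cr^c$. Discard these two events and condition on $G_\tau$. The
law of $G_\tau(X)$ is then carried by $G_\tau([-R,R])$, whose length is at most
$2G_\tau'(0)e^R\le r$. On $[-R,R]$ we have $G_\tau'\ge r^{1+3\theta}/2$. The bound
on $\nu$, applied to the preimage of $I$, finishes the proof.
\end{proof}

\subsection{Smoothing by the infinite branches}
\label{smooth}

\begin{proposition}
\label{smoothing}
For each $\delta>0$ there are $C$, independent of $\lambda$, and a positive
measure $\tilde\nu\le\nu$ of mass at least $1-\delta$, carried by $[-C,C]$, which
has a density of total variation at most $e^{C/\eps}$.
\end{proposition}

We shall use Bourgain's estimate for multiplicative convolutions~\cite{Bou}, in
the version of Orponen, de Saxc\'e and Shmerkin~\cite[Theorem 1.5]{ODS}. The idea
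of applying it to measures generated by M\"obius maps is due to Bourgain and
Dyatlov~\cite{BD}, and Li~\cite{Li} carried it over to stationary measures. We
need constants that are controlled as $\lambda\downarrow1$, and we obtain them
from the branching of the tree.

The form we need is the following. For $\kappa\in(0,1]$ and an integer
$k>2/\kappa$ there are $b\in(0,1]$ and $C$ with this property. If
$\zeta_1,\dots,\zeta_k\in[-1,1]$ are independent and
$\Prob(\zeta_j\in I)\le M|I|^\kappa$ for all intervals $I$, where $M\ge1$, then
\begin{equation}
|\E e^{it\zeta_1\cdots\zeta_k}|\le CM|t|^{-b}\qquad(t\ne0).
\label{bourgain}
\end{equation}
Indeed, the energies of order $\kappa/2$ of these laws are at most $CM$. For large
$|t|$ the cited theorem gives the bound $C|t|^{-b}$ when these energies are at
most $|t|^b$, and in all other cases (\ref{bourgain}) is trivial.

\begin{proof}[Proof of Proposition~\ref{smoothing}]
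Take $\kappa$ from Lemma~\ref{pieces}, $k$ and $b$ as above, and $\theta=b/12$.
These do not depend on $\delta$. By the exponential moment of $\nu$, we can fix a
smooth compactly supported $0\le\chi\le1$, independent of $\lambda$, with
$\nu(\chi)\ge1-\delta$ and $(\nu*\nu)(\chi)\ge1-\delta$.

\medskip\noindent{\it Step 1: a binary recursion.}
Let $L$ be a large integer multiple of $-\ln(1-2^{-m})$, to be chosen in terms of
$k$ and $\chi$. Since $\rho^f\ge\cT_\lambda^20$, the measure $\rho^f$ has atoms of
mass at least $c$ at $0$ and at $-L$. By (\ref{ordereps}) and (\ref{Qbounds}), the
law of $g$ dominates $c\eps$ times the law of
\[
x\mapsto\psi_{a_0}(x+\xi-L),\qquad a_0=2^{1-m},\quad\xi\sim\nu .
\]
We can therefore mark the steps independently with probability $c\eps$, in such a
way that marked steps have this law. Let $\tau$ be the first marked step, and put
$H(x)=G_{\tau-1}(\psi_{a_0}(x-L))$. Then $H$ is admissible, and
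\begin{equation}
H(\xi+X)\sim\nu\quad\text{when $H$, $\xi\sim\nu$ and $X\sim\nu$ are independent.}
\label{binary}
\end{equation}
By (\ref{steps}) and Wald's identity, $\E[-\ln H'(0)]\le C/\eps$. By Markov's
inequality and (\ref{adm}), with probability at least $1-\delta$ we have
$H'\ge e^{-C/\eps}$ on the support of $\chi$. Call such an $H$ {\it good}. For
every $H$, the chain rule and the formulas for $G'$ and $G''$ give
\begin{equation}
H'(x)\le e^{x-L},\qquad
\left|\frac{H''(x)}{H'(x)}-1\right|\le3e^{x-L}.
\label{curved}
\end{equation}

\medskip\noindent{\it Step 2: Fourier decay of most of $\nu$.}
Take independent copies $H_1,\dots,H_k$ of $H$ and independent
$\xi_1,\dots,\xi_k,X\sim\nu$. Put
\[
Z_k=\xi_k+X,\quad Z_j=\xi_j+H_{j+1}(Z_{j+1}),\quad
F=H_1(Z_1),\quad w=\prod_{j=1}^k\chi(Z_j).
\]
By (\ref{binary}), $Z_j\sim\nu*\nu$ and $F\sim\nu$. Define $\nu_\flat\le\nu$ by
\[
\nu_\flat(f)=\E\bigl[\,w\,f(F)\,{\bf 1}\{\text{all $H_j$ are good}\}\bigr].
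\]
Its mass is at least $1-2k\delta$.

Fix $X$ and good maps $H_j$, and regard $F$ and $w$ as functions of
$(\xi_1,\dots,\xi_k)$. By (\ref{adm}), their derivatives of orders $1$ to $k+1$
are bounded by $C$. Consider $D=\partial_1\cdots\partial_kF$. We have
$\partial_1\cdots\partial_jF=A_j(Z_j)$, where
\[
A_1=H_1',\qquad A_{j+1}(z)=A_j'\bigl(\xi_j+H_{j+1}(z)\bigr)H_{j+1}'(z).
\]
By induction, $D$ is a sum of monomials in the $H_j^{(i)}(Z_j)$, $i\ge1$, and each
monomial has at least one factor from every $H_j$. The only one with exactly $k$
factors is $H_1''\cdots H_{k-1}''H_k'$. If $L$ is large enough, (\ref{adm}) and
(\ref{curved}) therefore give
\begin{equation}
D\ge\tfrac12\prod_{j=1}^kH_j'(Z_j)\ge e^{-C/\eps}\qquad\text{wherever } w>0 .
\label{mixed}
\end{equation}

For large $|t|$ put $r=|t|^{-1/(k+1/2)}$, and decompose the law of each $\xi_j$ by
Lemma~\ref{pieces}. Up to an error $Cr^c$, it suffices to bound $\E[we^{itF}]$
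under a product of pieces. Such a product is carried by a cube of side $r$, and
we may assume that $w(\xi^0)>0$ at some point $\xi^0$ of the cube. Replacing $w$
by $w(\xi^0)$ costs $Cr$. Let $\xi'$ be an independent copy of
$\xi=(\xi_1,\dots,\xi_k)$. The Cauchy--Schwarz inequality, applied once in each
variable, gives
\[
|\E e^{itF}|^{2^k}\le\E e^{it\Delta},\qquad
\Delta=\int_{\xi_1'}^{\xi_1}\!\!\cdots\!\int_{\xi_k'}^{\xi_k}D
=D(\xi^0)\prod_{j=1}^k(\xi_j-\xi_j')+O(r^{k+1}).
\]
We apply (\ref{bourgain}) to $\zeta_j=(\xi_j-\xi_j')/r$, with $M=Cr^{-3\theta}$.
Since $|t|r^k=r^{-1/2}$, (\ref{mixed}) yields
\[
|\E e^{itF}|^{2^k}\le Cr^{1/2}+e^{C/\eps}r^{b/2-3\theta}\le e^{C/\eps}r^{b/4}.
\]
Hence there is an integer $n_0$, independent of $\delta$ and $\lambda$, such that
\begin{equation}
|\nu_\flat(e^{itx})|\le e^{C/\eps}(1+|t|)^{-2/n_0}\qquad(t\in\R).
\label{decay}
\end{equation}

\medskip\noindent{\it Step 3: iteration.}
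Let ${\sf H}^v$ be the $L^2$ Sobolev space of order $v$ on $\R$. By (\ref{decay}),
convolution with $\nu_\flat$ maps ${\sf H}^v$ to ${\sf H}^{v+2/n_0}$ with norm at
most $e^{C/\eps}$.

For good $H$, the push-forward $y\mapsto H_*(\chi y)$ has norm at most
$e^{C/\eps}$ on ${\sf H}^v$ for $|v|\le1$. For $v=1$ it acts on densities by
$f\mapsto(\chi f/H')\circ H^{-1}$, extended by zero. For $v=-1$ it is the adjoint
of $f\mapsto\chi\cdot(f\circ H)$ on ${\sf H}^1$. In both cases the bound follows
from (\ref{adm}) by a change of variables. The other values of $v$ follow by
interpolation.

Starting from $\nu_0=\nu\in{\sf H}^{-1}$, define
\[
\nu_{j+1}=\E\Bigl[{\bf 1}\{H\text{ good}\}\,
H_*\bigl(\chi\cdot(\nu_j*\nu_\flat)\bigr)\Bigr].
\]
By (\ref{binary}), $\nu_j\le\nu$ for all $j$. Each step loses mass at most
$(2k+2)\delta$ and gains $2/n_0$ derivatives. Thus $\nu_{n_0}$ has
${\sf H}^1$ norm at most $e^{C/\eps}$. The measure $\tilde\nu=\chi\nu_{n_0}$ then
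has the required support and variation, and its mass is at least
$1-((2k+2)n_0+1)\delta$. Since $k$ and $n_0$ do not depend on $\delta$, this
proves the proposition.
\end{proof}

\subsection{End of the proof of Proposition~\ref{resolvent}}

Let $\gamma$ be $\omega*\tilde\nu$ multiplied by a smooth cutoff with compact
support. Since $\omega\le C(1-q)\rho$, the cutoff can be chosen independently of
$\lambda$ so that the mass $p$ of $\gamma$ satisfies
$(1-2\delta)(1-q)\le p\le1-q$. We have $\gamma\le\rho$, and the density of
$\gamma$ has variation at most $e^{C/\eps}$. By (\ref{ordereps}), for a small
fixed $\delta$,
\[
\lambda(1-p)^m\le\lambda q^m+2\lambda m\delta(1-q)\le1-c\eps .
\]

Split $P=P_1+P_2$, with $P_2y=(\rho-\gamma)*\Psi(y;\rho-\gamma)$. We claim that,
for $y\in\cM_0$,
\begin{equation}
\|P_2y\|_0\le(1-p)^m\|y\|_0,\qquad
\|P_1y\|_0\le\min\bigl(mp\,\|y\|_0,\ e^{C/\eps}\|y\|_1\bigr).
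\label{P1P2}
\end{equation}
The measure $\rho$ enters $P$ in $m$ places. Thus $P_1$ is a sum of $m$ terms,
each with $\gamma$ in one place and positive measures of mass at most one in the
others. Only the last bound in (\ref{P1P2}) needs an argument. We must show that
each term pulls back a function $|f|\le1$ to an $e^{C/\eps}$-Lipschitz function of
$x_1$.

If $\gamma$ is the convolution factor, this holds because $u$ is 1-Lipschitz in
$x_1$. Suppose instead that $\gamma$ is the measure of $x_j$, $j\ge2$. Then $u$
depends on $(x_1,x_j)$ only through
$\ln\sigma(Jx_1)+\ln\sigma(Jx_j)$. The first summand is 1-Lipschitz. The second
has a density of variation at most $e^{C/\eps}$, because the support of $\gamma$
is bounded. This proves (\ref{P1P2}).

We now use the identity
\begin{equation}
P^n=P_2^n+\sum_{j=1}^nP_2^{n-j}P_1P^{j-1}.
\label{last}
\end{equation}
Together with (\ref{Pbounds}) and (\ref{P1P2}) it gives
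\[
\sum_{n\ge0}\lambda^n\|P^ny\|_0\le\frac{\|y\|}{c\eps}
\Bigl(1+\sum_{j\ge1}\lambda^j\min\bigl(C\eps,\,e^{C/\eps}2^{-m(j-1)}\bigr)\Bigr).
\]
Cut the last sum at $j=C'/\eps$. The first part is bounded because there
$\lambda^j\le e^{C'}$. The second is bounded if $C'$ is large, because
$\bar\lambda2^{-m}<1$. This proves (\ref{goal}) with $A=C/\eps$.\qed

\section{Continuation of the K-sat entropy}
\label{cont}

\subsection{Complex solutions of the {\sc rs} equation}
\label{complex}

At the threshold we only have case (ii) of Proposition~\ref{resolvent}, which
requires the noise $U_T$. The error it causes is only polynomially small in $T$.
We make it exponentially small by restoring the low frequencies, in the manner of
de la Vall\'ee Poussin:
\[
V_T=U_T+W_T*(\delta_0-U_T),\qquad W_T(x)=\frac{\sin Tx}{\pi x}\,e^{-x^2}.
\]
The signed measure $V_T$ is even and has mass one. As $\|W_T'\|\le CT^2$,
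\begin{equation}
\|V_T-U_T\|\le C/T .
\label{VU}
\end{equation}
If $f$ is holomorphic in a fixed strip $|{\rm Im}\,z|<h_0$ and $|f'|\le1$ there,
then
\begin{equation}
|f-V_T*f|\le Ce^{-cT}\quad\text{on }\R .
\label{approx}
\end{equation}
To see this, put $f_1=f-U_T*f$. It is bounded by $1$ in the strip, and
$f-V_T*f=f_1-W_T*f_1$. The value of this difference at $x$ is the part $|t|>T$ of
the Fourier inversion integral, at $z=0$, of $z\mapsto e^{-z^2}f_1(x-z)$. A shift
of contour bounds the Fourier transform of this function by $Ce^{-h_0|t|/2}$.

\begin{lemma}
\label{local}
Let $\eta>0$. Let $\lambda_0$, $U$ and $A$ be as in either case of
Proposition~\ref{resolvent}, and let $\rho$ be the corresponding fixed point. Put
$V=\delta_0$ in case (i), and $V=V_T$ with $T\ge T_0(\eta)$ in case (ii). Then
\begin{equation}
\mu=V*\cT_\lambda\mu
\label{Veq}
\end{equation}
has a solution of mass one that is holomorphic in $|\lambda-\lambda_0|<c/A$ and
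satisfies $\|\mu-\rho\|\le\eta$ there.
\end{lemma}

\begin{proof}
Let $R=(1-\lambda_0P)^{-1}$ on $\cM_0$. The derivative of $U*\cT_\lambda\rho$ in
$\lambda$ at $\lambda_0$ is $(P\rho-\rho)/m$. We first show that
$v=R(P\rho-\rho)/m$ is bounded. The direct estimate $\|v\|\le CA$ would only lead
to a disc of radius $c/A^2$, which is too small for our purpose.

By (\ref{Pbounds}), $P$ has an invariant probability measure $\rho^*$ with
$\|\rho^*\|\le C$. Since $P-1=-(1-\lambda_0P)+(1-\lambda_0)P$,
\[
mv=R(P-1)(\rho-\rho^*)=\bigl[-1+(1-\lambda_0)RP\bigr](\rho-\rho^*).
\]
In both cases $|1-\lambda_0|A\le C$, so $\|v\|\le C$.

Put $\mu=\rho+y$ with $y\in\cM_0$, and $\lambda=\lambda_0+h$. Equation (\ref{Veq})
becomes $y=hv+R\,\mathcal E(h,y)$, where
\[
\mathcal E(h,y)=V*\cT_{\lambda_0+h}(\rho+y)-\rho-\lambda_0Py-h(P\rho-\rho)/m
\]
belongs to $\cM_0$. For $|h|,\|y\|\le1$, Taylor's formula gives
\[
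\|\mathcal E(h,0)\|\le C\bigl(|h|^2+\|V-U\|\bigr),\qquad
\|D_y\mathcal E\|\le C\bigl(|h|+\|y\|+\|V-U\|\bigr).
\]
By (\ref{VU}), $A^2\|V-U\|$ is as small as we wish once $T_0$ is large. Choose
$c_1\le\eta$ small, and then $c$ much smaller than $c_1$. For $|h|<c/A$, the map
$y\mapsto hv+R\,\mathcal E(h,y)$ is $\frac12$-Lipschitz on the ball
$\|y\|\le c_1/A$, and it moves the centre by at most $c_1/(2A)$. Its iterates from
$0$ are holomorphic in $h$ and converge uniformly.
\end{proof}

The next lemma compares the entropies of the different solutions.

\begin{lemma}
\label{compare}
The following holds for sufficiently small $\eta>0$. Let $\lambda\in\mathbb C$ be
within $\eta$ of $[0,\bar\lambda]$. Let $\mu_0,\mu_1\in\cM$ have mass one, and let
each be within $\eta$ in total variation of some even probability measure. Suppose
that each solves (\ref{Veq}) for some $V\in\{\delta_0,V_T,V_{T+1}\}$. Then
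\[
|\cB(\lambda,\mu_1)-\cB(\lambda,\mu_0)|\le Ce^{-cT}.
\]
If $V=\delta_0$ for both, the two values are equal.
\end{lemma}

\begin{proof}
Let $0<h_0\le\pi/2$. Let $\mathcal N$ be the supremum of $|(\mu_1-\mu_0)(f)|$ over
the functions $f$ holomorphic in $|{\rm Im}\,z|<h_0$ with $|f'|\le1$. It is at
most $\|\mu_1-\mu_0\|$, hence finite.

The map $\psi_a$ sends this strip into itself, because $\arg(1+te^z)$ moves
monotonically from $0$ to ${\rm Im}\,z$ as $t$ goes from $0$ to $\infty$. In the
strip we have $|1+(1-a)e^z|\ge1$ and
$|1+e^z|\ge(1+e^{{\rm Re}\,z})\cos(h_0/2)$. Hence
\begin{equation}
|\psi_a'(z)|\le\frac{a\,\sigma({\rm Re}\,z)}{\cos(h_0/2)} .
\label{strip}
\end{equation}

Each $\mu_t$ in (\ref{diff}) is within $\eta$ of an even probability measure.
Therefore $\int\sigma(\pm x)\,d|\mu_t|\le\frac12+\eta$, and
\[
\|\cT_\lambda\mu_t\|_0\le\exp\bigl(|d|(1+\eta)^m-{\rm Re}\,d\bigr)\le1+C\eta .
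\]
By (\ref{diff}), $(\cT_\lambda\mu_1-\cT_\lambda\mu_0)(f)=(\mu_1-\mu_0)(\tilde f)$,
where $\tilde f(z)$ is an integral of functions $f(x+J\psi_a(Jz))$ with $x$ real.
Thus $\tilde f$ is holomorphic in the strip. Averaging (\ref{strip}) over $J$
gives
\[
|\tilde f'|\le
\frac{(\bar\lambda+\eta)(1+C\eta)(\frac12+\eta)^{m-1}}{2\cos(h_0/2)}\le1-c
\]
for small $h_0$ and $\eta$. With (\ref{Veq}) and (\ref{approx}) we obtain
$\mathcal N\le(1-c)\mathcal N+Ce^{-cT}$, and the last term is absent if both
kernels are $\delta_0$. Finally, changing one argument at a time in $I_j$ and
using (\ref{strip}) gives $|I_j(\mu_1)-I_j(\mu_0)|\le C\mathcal N$.
\end{proof}

\subsection{Crossing the threshold}

We prove parts (a) and (b) of Theorem~\ref{main} for $\lambda<2^m$. Fix
$\eta<2^m-\bar\lambda$ as in Lemma~\ref{compare}, and write
$S(\lambda)=s(\alpha_p\lambda)$.

Let $\lambda_0\in[0,\bar\lambda]\setminus\{1\}$. The value of $\cB$ at the solution
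of Lemma~\ref{local}, case (i), is holomorphic and bounded by $C$ in the disc
\begin{equation}
|\lambda-\lambda_0|<c\,|\lambda_0-1| .
\label{disc1}
\end{equation}
By Lemma~\ref{compare} it equals $S(\lambda)$ at the real points $\lambda\ge0$ of
this disc. This proves (a), and by Cauchy's estimate it proves (\ref{denjoy})
outside any neighbourhood of $\lambda=1$.

In the same way, case (ii) gives for each integer $T\ge T_0$ a function $S_T$,
holomorphic and bounded by $C$ in $|\lambda-1|<r_T$, where $r_T=c/\ln T$. By
Lemma~\ref{compare},
\[
|S_{T+1}-S_T|\le Ce^{-cT}\ \text{ in }|\lambda-1|<r_{T+1},
\qquad S_T(1)\to S(1).
\]
Let $\lambda_0$ be real with $0<\eps=|\lambda_0-1|\le r_{T_0}/2$. Let $T_1$ be the
largest integer with $r_{T_1}\ge2\eps$, so that $1/\eps\le C\ln T_1$. Near
$\lambda_0$ we write
\begin{equation}
S=S_{T_0}+\sum_{T=T_0}^{T_1-1}(S_{T+1}-S_T)+(S-S_{T_1}).
\label{telescope}
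\end{equation}
The term of index $T$ is holomorphic within distance $r_{T+1}/2$ of $\lambda_0$.
The last term is holomorphic in the disc (\ref{disc1}), where
Lemma~\ref{compare} bounds it by $Ce^{-cT_1}$. Cauchy's estimate, applied to each
term, gives
\[
|S^{(n)}(\lambda_0)|\le C^{n+1}n!\sum_{T\ge T_0}e^{-cT}(\ln T)^n .
\]
With $M=\max(e,2n/c)$ we have $\ln T\le\ln M+T/M$, and so
$(\ln T)^n\le(\ln M)^ne^{cT/2}$. This proves (\ref{denjoy}) uniformly in
$\lambda_0\ne1$.

Now let $\lambda_0\to1$ from either side, so that $T_1\to\infty$. The same
estimates and dominated convergence in (\ref{telescope}) show that
\[
S^{(n)}(\lambda_0)\longrightarrow
S_{T_0}^{(n)}(1)+\sum_{T\ge T_0}(S_{T+1}-S_T)^{(n)}(1).
\]
For $n=0$ the limit is $S(1)$, and for every $n$ it does not depend on the side.
Hence $S$ is infinitely differentiable at $1$, and (\ref{denjoy}) holds there by
continuity.

\subsection{Higher densities for large K}
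\label{largeK}

Let $K\ge30$. To finish (a) and (b) it suffices to prove that $\rho_\lambda$ exists
and that $S$ is analytic for $2^{m-1}<\lambda<K^22^K$. We replace (\ref{contr}) by
a contraction in Zolotarev's metric of order two, a standard tool for
distributional recursions~\cite{NR}. For large $K$ the fixed point has been
constructed before~\cite{CMR,HLY}, and our purpose is its dependence on $\lambda$.

In this subsection we work with even measures, and the weight $1+|x|$ in
$\|\cdot\|$ is replaced by $(1+|x|)^2$. The maps $\cT$ and $\cB$ remain entire. For
even $y$ of zero mass, let $\|y\|_2\le\|y\|$ be the supremum of $|y(f)|$ over even
$C^2$ functions with $|f''|\le1$.

Let $\mathcal C$ be the convex set of even probability measures with
$\mu(\cosh)\le3/2$. For $\mu\in\mathcal C$ we have $\mu(x^2)\le1$, and hence
$\mu(\sigma^2)=\frac14\bigl(1+\mu(\tanh^2(x/2))\bigr)\le5/16$. Writing
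$w=\prod_{i\le j}\sigma(x_i)$,
\[
\psi^2\le2(\cosh\psi-1)=\frac{w^2}{1-w}\le e^{x_1}\prod_{i=2}^j\sigma(x_i)^2 .
\]
The integral of the right side under $\mu^{\otimes j}$ is at most $5(5/16)^j$. Our
assumptions on $K$ and $\lambda$ imply
\begin{equation}
10\lambda\,(5/16)^{m-1}\le103\,K^2(5/8)^K\le1/4 .
\label{numerics}
\end{equation}
It follows that $(\cT_\lambda\mu)(\cosh)=\exp\bigl(d\,\E(\cosh u-1)\bigr)\le3/2$,
so $\cT_\lambda$ preserves $\mathcal C$.

Let $\mu$ be an even complex measure, and let $f$ be even with $|f''|\le1$. Then
$F=f*\cT_\lambda\mu$ is even, with $|F''|\le\|\cT_\lambda\mu\|_0$ and
$|F'(u)|\le|u|\,\|\cT_\lambda\mu\|_0$. Put
$\bar\psi=\psi(x_2,\dots,x_m)=-\ln(1-a)$. We have $\psi_a\le\bar\psi$ and
$|\psi_a''|\le\psi_a'\le a\le\bar\psi$, so
$|(F\circ\psi_a)''|\le2\bar\psi^2\|\cT_\lambda\mu\|_0$. Therefore
\begin{equation}
\|\lambda\,\cT_\lambda\mu*\Psi(y;\mu)\|_2\le\Gamma(\mu)\|y\|_2,\qquad
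\Gamma(\mu)=2\lambda\|\cT_\lambda\mu\|_0\int\bar\psi^2\,d|\mu|^{\otimes(m-1)} .
\label{zolo}
\end{equation}
By (\ref{numerics}), $\Gamma\le1/4$ on $\mathcal C$. Since $\Gamma$ is uniformly
continuous on bounded sets, $\Gamma\le1/2$ within a fixed distance of
$\mathcal C$. The set $\mathcal C$ is complete for $\|\cdot\|_2$. Thus (\ref{diff})
and (\ref{zolo}) show that $\cT_\lambda^n\delta_0$ converges to a fixed point
$\rho=\rho_\lambda\in\mathcal C$, and that $\|\lambda Py\|_2\le\|y\|_2/4$.

The bound (\ref{expmom}) holds, so Proposition~\ref{smoothing} applies. It gives a
measure $\tilde\nu\le\nu$ of mass $1/2$ whose density has finite variation. Insert
$\nu=\tilde\nu+(\nu-\tilde\nu)$ into $\rho=\rho^f*\sum_n\beta^n\nu^{*n}/n!$, and
let $\gamma$ be the sum of the terms with at least two factors $\tilde\nu$. Then
$\gamma''$ is a finite measure, and
\[
\lambda\|\rho-\gamma\|_0=\lambda(1+\beta/2)e^{-\beta/2}<1,
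\]
because $\beta\ge\lambda/(2m)\ge2m\ge58$ and hence $\lambda\le\beta^2$.

Put $P_1y=\gamma*\Psi(y;\rho)$ and $P_2=P-P_1$. Convolution with $\gamma$ turns a
bounded continuous test function into one with a bounded second derivative, and
only the even part of the latter matters. The calculation leading to (\ref{zolo})
then gives $\|P_1y\|_0\le C\|y\|_2$. By (\ref{last}),
$\sum_n\lambda^n\|P^ny\|_0\le C\|y\|$. Moreover $\|Py\|\le C\|y\|_0$, since
$\psi_a\le\bar\psi$. Hence $1-\lambda P$ is invertible on the even measures of
zero mass.

Near each $\lambda_0$ in our range, the analytic implicit function theorem now
gives a holomorphic family $\mu_\lambda$ of even fixed points of mass one, with
$\mu_{\lambda_0}=\rho_{\lambda_0}$. For real $\lambda$ close to $\lambda_0$, the
segment from $\rho_\lambda$ to $\mu_\lambda$ stays close to the convex set
$\mathcal C$. By (\ref{diff}) and (\ref{zolo}),
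$\|\mu_\lambda-\rho_\lambda\|_2\le\frac12\|\mu_\lambda-\rho_\lambda\|_2$, so the
two measures coincide. Thus $S$ is analytic. This completes the proof of (a) and
(b), and part (c) is derived from (b) in the Appendix.

\section{Discussion}
\label{disc}

The fraction $q$ of variables in finite clusters has a kink at $\alpha_p$, and the
unreordered sum (\ref{cluster}) misses the giant cluster from that point on. By
Corollary~\ref{cor}, no derivative of the entropy registers this, for any $K$.

Smoothness alone would not settle the question of Ref.~\cite{SC}. The loops of the
giant cluster could contribute a term such as $\exp(-1/(\alpha-\alpha_p))$ for
$\alpha>\alpha_p$, which no expansion would detect. The bound (\ref{denjoy})
excludes such a term, since two functions that satisfy it and agree below
$\alpha_p$ agree on the whole interval. Analytic functions satisfy (\ref{denjoy})
on compact intervals. Hence, if the cluster series converges on an interval
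$[0,\alpha_1)$ with $\alpha_1\le\alpha_*$, or can be continued analytically along
it, the result is $s(\alpha)$.

For 2-sat the summed series is thus exact throughout the satisfiable phase. For
sufficiently large $K$ the range in Corollary~\ref{cor} cannot be enlarged beyond
$\alpha_{\rm cond}$. The sum (\ref{summation}) passes analytically through that
point, whereas for $\alpha_{\rm cond}<\alpha\le2^K\ln2$ the quantity $N^{-1}\ln Z$
falls below $s(\alpha)$ by a positive constant with high
probability~\cite[Theorem 1.3]{HLY}.

\section{Conclusions and perspectives}
\label{concl}

The entropies of finite trees determine the {\sc rs} entropy of K-sat on
$[0,\alpha_*)$, and hence the true entropy on the part of this interval where the
{\sc rs} formula holds. For 2-sat this is the whole satisfiable phase. For large
$K$ the summed cluster series first fails at condensation.

Three questions remain. We do not know whether the factor $(\ln(n+2))^n$ in
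(\ref{denjoy}) can be removed, that is, whether $s$ is analytic at $\alpha_p$. For
$3\le K<30$ our value of $\alpha_*$ comes from the contraction (\ref{contr}), and
we have no reason to think that it marks a transition. Finally, the $1/N$
corrections computed in Ref.~\cite{SC} also form a series in $\alpha$, and it
would be interesting to continue it through $\alpha_p$ in the same way.

\section*{Appendix}

We deduce Theorem~\ref{main}(c) from (\ref{denjoy}). That a quasi-analytic function
can be recovered linearly from its Taylor coefficients is a classical result of
Carleman~\cite{Car}. We include a short argument for the form that we need.

Put $M_0=1$ and $M_n=\bigl(n\ln(n+16)\ln\ln(n+16)\bigr)^n$ for $n\ge1$. The theorem
of Denjoy and Carleman~\cite{Car} states, for this sequence, that a function
$f\in C^\infty[0,1]$ vanishes identically if $\sup|f^{(n)}|\le C^{n+1}M_n$ and
$f^{(n)}(0)=0$ for all $n$.

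Let $\mathcal H$ be the real Hilbert space of smooth functions on $[0,1]$ with
\[
\|f\|_{\mathcal H}^2=\sum_{n\ge0}M_n^{-2}\,\|f^{(n)}\|_{L^2}^2<\infty .
\]
Since $M_{n+1}/M_n$ grows polynomially,
\[
\sup|f^{(n)}|\le\|f^{(n)}\|_{L^2}+\|f^{(n+1)}\|_{L^2}
\le C^{n+1}M_n\|f\|_{\mathcal H}.
\]
The functionals $e_n(f)=f^{(n)}(0)/n!$ and $e(f)=f(1)$ are therefore continuous. By
the theorem just quoted, only $f=0$ is annihilated by all the $e_n$, so their span
is dense in the dual of $\mathcal H$. Define $\sum_{n\le j}\Omega_{j,n}e_n$ to be
the orthogonal projection of $e$ on the span of $e_0,\dots,e_j$. These functionals
converge to $e$ in norm, and the weights depend only on $\mathcal H$.

For $\alpha\le\bar\alpha<\alpha_*$ put $f_\alpha(x)=s(\alpha x)$. By
(\ref{denjoy}), these functions form a bounded subset of $\mathcal H$, because
$\ln\ln n\to\infty$. Since $e_n(f_\alpha)=s_n\alpha^n$ and
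$e(f_\alpha)=s(\alpha)$, we obtain (\ref{summation}) uniformly on
$[0,\bar\alpha]$.\qed

\end{document}
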